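# Deterministic Compressive Phase Retrieval under Bounded Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider recovering a $t$-sparse vector $\pm x_0\in\mathbb R^n$ from $m$ intensities $(a_i^Tx_0)^2$ under adversarial bounded noise. The sensing vectors are $a_i=\Psi^Tw_i$, where $\Psi\in\mathbb R^{d\times n}$ is a given restricted isometry. Existing guarantees with near-optimal sample size and error draw the $w_i$ at random. We remove this randomness. From any $\Psi$ with a small isometry constant, $d=O(t\log(n/t))$ and $n\ge Cd$, we compute $m=O(d)$ vectors $w_i$ in deterministic polynomial time. A deterministic decoder then recovers every signal, under every noise vector, with error of optimal order in $\tilde O(tn\log(1/\epsilon))$ time. Without any matrix to start from, we construct $d(\log d)^{O(\log\log\log d)}$ explicit vectors that do phase retrieval on all of $\mathbb R^d$ with a dimension-free error constant.

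## Introduction

Compressive phase retrieval asks for a sparse signal given the squared magnitudes of a few linear measurements. Zhang, You, Lin, and Xu (2017) sought a method that is at once fast, tolerant to bounded noise, and nearly optimal in sample size. Their main theorem takes a restricted isometry $\Psi$ as given and draws $m\gtrsim d\log^4(d/(\delta\epsilon))$ Gaussian vectors $w_i$. It concerns a fixed signal and holds with probability $1-\delta$.

In linear compressed sensing, the restricted isometry property alone guarantees recovery. For intensities, that theorem and the stronger results below need a second random object, and no efficient test is known for whether a Gaussian draw is good. We show that the second object can be computed from the first, with no loss in the order of the sample size or the error.

### Related Work

The two-stage model is due to Bahmani and Romberg (2015) and Iwen, Viswanathan, and Wang (2017). With $O(d)$ Gaussian vectors and semidefinite programming (see Candès and Li 2014), they recover all signals with error of optimal order. Chen and Candès (2015) give a fast method for the Gaussian stage. More recent work treats instance optimality (Chen and Maleki 2026) and coded diffraction patterns at the optimal sampling rate (Huang and Li 2026). All these designs are random, as is the partial derandomization of Gross, Krahmer, and Kueng (2015).

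The deterministic designs we know either use order $d^2$ vectors (Balan et al. 2009) or have error constants that grow with $d$ (Bodmann and Hammen 2017; Iwen, Viswanathan, and Wang 2016). Our decoder follows Alexeev et al. (2014), who combine polarization along an expander with spectral synchronization (Singer 2011). Their stability proof uses a random frame.

Our constructions build on Euclidean sections of $\ell_1$, whose link to compressed sensing was noted by Kashin and Temlyakov (2007). Alternating unbiased bases with extractors is Indyk's (2007) idea. Fawzi, Hayden, and Sen (2013) refined it to target dimension $d\,2^{O((\log\log d)^2)}$, and our flat isometries are their metric uncertainty relations. We also use the tensoring of Indyk and Szarek (2010). Encoding locally and then redistributing along a graph comes from Alon, Edmonds, and Luby (1995); Guruswami, Lee, and Wigderson (2008) use a related device over the reals.

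### Our Contributions

- We make the guarantee deterministic at the optimal sample size. It holds for every admissible $\Psi$, every signal and every noise vector (Theorem 1).
- We give explicit vectors for stable phase retrieval in $\mathbb R^d$, $d^{1+o(1)}$ in number (Theorem 2). To our knowledge, this is the first explicit subquadratic design with a dimension-free error constant.
- The decoder needs no bound on the noise and also handles signals that are only approximately sparse.

Table 1: Designs $a_i=\Psi^Tw_i$ when $d\asymp t\log(n/t)$.

| | Vectors $w_i$ | Samples | Signals |
|---|---|---|---|
| Zhang et al. | random | $O(d\log^4(d/(\delta\epsilon)))$ | fixed |
| Bahmani–Romberg; Iwen et al. (2017) | random | $O(d)$ | all |
| Balan et al. | explicit | $O(d^2)$ | all |
| **Theorem 1** | **computed from $\Psi$** | $O(d)$ | all |
| **Theorem 2** | **explicit** | $d(\log d)^{O(\log\log\log d)}$ | all |

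Two steps are new. The first obtains a well-spread subspace of constant rate from an arbitrary restricted isometry of optimal size. The second lets a small flat isometry supply the seed of an extractor, so that the seed length no longer inflates the dimension.

## Preliminaries

**Problem Description:** Let $\operatorname{dist}(u,v)=\min\|u\pm v\|$, and let $\sigma_t(x)$ be the $\ell_1$ distance from $x$ to the $t$-sparse vectors. Unmarked norms are Euclidean or operator norms. We set $\operatorname{sign}(0)=1$ and $0/0=0$. Real arithmetic has unit cost, and eigendecomposition is a polynomial-time primitive. The notation $\tilde O$ hides powers of $\log n$.

**Noise Model:** We observe
$$y_i=(a_i^Tx_0)^2+\eta_i,\qquad \|(\eta_1,\dots,\eta_m)\|\le\eta,\qquad \nu:=\eta/\sqrt m. \tag{1}$$
The noise may depend on the signal and on the sensing vectors.

**Sampling Model:** We take $a_i=\Psi^Tw_i$, where
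$$(1-\delta_{2t})\|x\|^2\le\|\Psi x\|^2\le(1+\delta_{2t})\|x\|^2\quad\text{for all $2t$-sparse }x. \tag{2}$$
To fix the scale we require $\|a_i\|^2\le n$. This matches the Gaussian model, where $\mathbb E\|a_i\|^2=\|\Psi\|_F^2\approx n$.

**Flat and Spread Isometries:** Let $F:\mathbb R^d\to(\mathbb R^b)^M$ be a linear isometry with $M$ blocks $F_j$ of size $b$. For $T\subseteq[M]$, let $F_T$ stack the blocks in $T$. We call $F$ *$\gamma$-flat* if
$$\|F_T\|^2\le |T|/M+\gamma\quad\text{for all }T. \tag{3}$$
Equivalently, for every unit $z$ the distribution $(\|F_jz\|^2)_j$ is $\gamma$-close to uniform in total variation. By the triangle inequality, applying a $\gamma'$-flat isometry to every block of $F$ gives a $(\gamma+\gamma')$-flat isometry.

An isometry $V:\mathbb R^d\to\mathbb R^N$ is *$(k,\gamma)$-spread* if $\|V_S\|^2\le\gamma$ for every set $S$ of at most $k$ rows. Both properties survive padding the input with zeros.

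**Known Results:** We use four tools. The objects in (T1)–(T3) are computable deterministically in time polynomial in their size.

- **(T1)** For every $M$ there is a symmetric stochastic $M\times M$ matrix $P$ with $O(1)$ nonzero entries per row and second eigenvalue at most $1/2$ (e.g., Alon 2021).
- **(T2)** A map $\mathrm{Ext}:[X]\times[D]\to[M]$ is a *$(K,\gamma)$-extractor* if its output is $\gamma$-close to uniform whenever the first input has all probabilities at most $1/K$ and the second is uniform and independent. All sizes are powers of two, and $K\le X$. There are such extractors with (a) $M=X$ and $D=(X/(K\gamma))^{O(1)}$ (Goldreich and Wigderson 1997), and with (b) $\sqrt K\le M\le K$ and $D=(\log(X)/\gamma)^{O(1)}$ (Guruswami, Umans, and Vadhan 2009). One may enlarge $D$ by ignoring bits.
- **(T3)** If $s$ is a power of four, $\mathbb R^s$ has $s/2$ orthonormal bases such that vectors from different bases have inner product $\pm s^{-1/2}$ (Calderbank et al. 1997).
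- **(T4)** If $\delta_{2t}\le1/12$, then $\delta_{6t}\le1/2$ (Needell and Tropp 2009, Corollary 3.4). Given $\Psi x+e$, iterative hard thresholding with sparsity $2t$ then reaches error $O(\sigma_t(x)/\sqrt t+\|e\|)+\epsilon\|x\|$ in $O(\log(1/\epsilon))$ steps, for all $x$ and $e$ (Foucart and Rauhut 2013, Theorem 6.21).

## Main Results

Throughout, $\alpha\le10^{-3}$ is an absolute constant fixed in Lemma 4. The design starts from an $\alpha^2$-flat isometry $F$ on $\mathbb R^d$ with $M$ blocks of constant size $b$. We construct $F$ in the next section.

### Recovery Algorithm

Put $z=\Psi x_0$, $B_j=\sqrt M F_j$ and $v_j=B_jz$. By flatness, most $v_j$ have norm close to $\|z\|$.

**Sensing Vectors:** Call block $j$ *usable* if $\|B_j\Psi\|_F^2\le2n/\alpha^2$. These quantities average to $\|\Psi\|_F^2\le2n$, so at most $\alpha^2M$ blocks are unusable. Take $P$ from (T1). A pair $j\le k$ of usable blocks is *measured* if $j=k$ or $P_{jk}>0$.

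For each measured pair, each row $f$ of $B_j$ and each row $f'$ of $B_k$, we use the two vectors
$$w=\tfrac{\alpha}{\sqrt8}(f\pm f').$$
They satisfy $\|\Psi^Tw\|^2\le n$, and there are at most $m_0=O(b^2M)$ of them. For $m\ge m_0$, repeat each $\lfloor m/m_0\rfloor$ times and fill up with zero vectors.

The two intensities differ by $\frac{\alpha^2}{2}(f^Tz)(f'^Tz)$. Averaging the repetitions leaves noise of squared norm at most $2\eta^2m_0/m$. We therefore obtain, for the measured pairs, matrices
$$Y_{jk}=v_jv_k^T+E_{jk},\qquad \frac1M\sum_{j\le k}\|E_{jk}\|_F^2\le\mu^2,\qquad \mu=C_b\nu, \tag{4}$$
where $C_b\ge1$ depends only on $b$ and $\alpha$.

**Initialization Step:** The matrix $Y_{jj}$ estimates $v_j$ up to sign, and $Y_{jk}$ estimates a relative sign. A leading eigenvector reconciles these signs.

**Recovery via Refinement:** As in Zhang et al., the current estimate labels the data and reduces the problem to least squares. Here the labels belong to blocks and are recomputed after every gradient step.

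**Sparse Recovery:** We apply (T4) to the estimate of $z$.

---

**Algorithm 1** Deterministic Recovery from Intensities

**Input:** The matrices $Y_{jk}$ and a precision $\epsilon\in(0,1/2)$.

**Initialize:**

1. For usable $j$, let $\hat v_j$ minimize $\|\hat v_j\hat v_j^T-Y_{jj}\|_F$. Otherwise let $\hat v_j=0$.
2. Let $\lambda$ be a median of $\|\hat v_1\|,\dots,\|\hat v_M\|$. If $\lambda=0$, set $\tilde z=0$ and output $0$. Otherwise put $\Omega=\{j:\lambda/2\le\|\hat v_j\|\le2\lambda\}$.
3. For measured $j<k$, put $\tau_{jk}=\tau_{kj}=\operatorname{sign}(\hat v_j^TY_{jk}\hat v_k)$. All other $\tau_{jk}$ equal $1$. Let $P^\tau=(\tau_{jk}P_{jk})$.
4. Find a unit $u$ with $u^TP^\tau u\ge\lambda_{\max}(P^\tau)-\alpha$. Put $\hat s_j=\operatorname{sign}(u_j)$ and $\tilde z=\frac1M\sum_{j\in\Omega}\hat s_jB_j^T\hat v_j$.

**Refine:** Repeat $R=O(\log(1/\epsilon))$ times:
$$\tilde z\leftarrow\tilde z+\frac1M\sum_{j\in\Omega}B_j^T\big(\operatorname{sign}\langle B_j\tilde z,\hat v_j\rangle\,\hat v_j-B_j\tilde z\big).$$
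If finally $\|\tilde z\|>2\lambda$, set $\tilde z=0$.

**Recover:** Apply (T4) to $\tilde z$ and output the result $\tilde x$.

---

**Time Complexity:** In step 4, run $O(\log M)$ power iterations of $(I+P^\tau)/2$ from every coordinate vector and keep the best result. Some start has overlap at least $M^{-1/2}$ with a top eigenvector, so this succeeds deterministically. The total decoding time is
$$O\big(m+M^2\log M+(Md+dn)\log(1/\epsilon)\big). \tag{5}$$

### Recovery Guarantee

**Theorem 1.** *For every $c\ge1$ there is a constant $C$ with the following property. Let $\Psi\in\mathbb R^{d\times n}$ be any matrix with $\delta_{2t}\le1/12$, $d\le t(\log n)^c$ and $n\ge Cd$. Let*
$$m\ge CLd,\qquad L=\log\Big(2+\frac{d}{t\log(n/t)}\Big).$$
*A deterministic polynomial-time procedure computes $w_1,\dots,w_m$ from $\Psi$, with $\|\Psi^Tw_i\|^2\le n$, such that for every $x_0\in\mathbb R^n$ and all noise obeying (1), Algorithm 1 returns $\tilde x$ with*
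$$\operatorname{dist}(\tilde x,x_0)\le C\Big(\frac{\nu}{\|x_0\|+\sqrt\nu}+\frac{\sigma_t(x_0)}{\sqrt t}\Big)+\epsilon\|x_0\|. \tag{6}$$
*Decoding takes $O(m)+\tilde O(tn\log(1/\epsilon))$ time.*

If $d=O(t\log(n/t))$, then $m=O(t\log(n/t))$ suffices. Over the whole range $d\le t(\log n)^c$, the sample size is $O(d\log\log n)$. For a sparse unit signal the error is $O(\eta/\sqrt m)+\epsilon$.

**Theorem 2.** *There is an absolute constant $C$ such that for $d\ge C$ and $m\ge d(\log d)^{C\log\log\log d}$, one can compute in deterministic polynomial time vectors $w_1,\dots,w_m\in\mathbb R^d$ with $\|w_i\|^2\le d$ and the following property. For every $z\in\mathbb R^d$ and all noise of norm at most $\eta$, the first two stages of Algorithm 1, given $(w_i^Tz)^2+\eta_i$, return $\tilde z$ with*
$$\operatorname{dist}(\tilde z,z)\le\frac{C\nu}{\|z\|+\sqrt\nu}+\epsilon\|z\|. \tag{7}$$
*With this many measurements, (6) can also be achieved deterministically for every $\Psi$ with $\delta_{2t}\le1/12$, with no relation required among $t$, $d$ and $n$.*

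Thus any explicit restricted isometry with $\delta_{2t}\le 1/12$ gives a fully explicit compressive scheme with $d^{1+o(1)}$ intensities. For constructions of such matrices, see DeVore (2007) and Kümmerle and Mixon (2026). A standard two-point argument shows that the noise term has the optimal order.

**Proposition 3.** *Let $n\ge 2$, $\|a_i\|^2\le n$ for all $i$, and $0<\nu\le\rho^2$. Every decoder has error at least $\nu/(3\rho)$ on some $2$-sparse signal of norm $\rho$ and some noise obeying (1).*

Zhang et al. state the error $\sqrt\eta/m$, while their proof arrives at $O(\sqrt{\eta/m})$. Proposition 3 rules out the stated rate against adversarial noise at this scale. The rate $\eta/\sqrt m$ is at most $\sqrt{\eta/m}$ when $\eta\le1$, and it cannot be improved for any $\eta\le\sqrt m$.

## Proofs

We first analyze the decoder for a given $F$, and then construct $F$. Since $F^T$ is a contraction, all vectors $r_j\in\mathbb R^b$ satisfy
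$$\Big\|\frac1M\sum_jB_j^Tr_j\Big\|^2\le\frac1M\sum_j\|r_j\|^2. \tag{8}$$
Choose signs $s_j$ with $\langle s_j\hat v_j,v_j\rangle\ge0$, and put $e_j=\|s_j\hat v_j-v_j\|$. Replacing $(z,s)$ by $(-z,-s)$ changes neither the data nor the $e_j$.

**Lemma 4 (Initialization).** *Let $\alpha$ be a sufficiently small absolute constant. If $\|z\|=1$ and $\mu\le\alpha^2$, then*
$$|\lambda-1|\le5\alpha,\qquad|\Omega^c|\le3\alpha M,\qquad\frac1M\sum_{j\in\Omega}e_j^2\le64\mu^2,$$
*and the initial estimate satisfies $\operatorname{dist}(\tilde z,z)\le1/50$.*

*Proof.* Implied constants in this proof do not depend on $\alpha$ or $b$. If $\langle p,q\rangle\ge0$, then
$$\|pp^T-qq^T\|_F^2\ge\tfrac12\|p-q\|^2\|p+q\|^2\ge\tfrac12\|p-q\|^2\max(\|p\|,\|q\|)^2.$$
For usable $j$, minimality gives $\|\hat v_j\hat v_j^T-v_jv_j^T\|_F\le2\|E_{jj}\|_F$. Hence
$$e_j\max(\|v_j\|,\|\hat v_j\|)\le3\|E_{jj}\|_F. \tag{9}$$

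Call $j$ *good* if it is usable, $|\|v_j\|^2-1|\le\alpha$ and $\|E_{jj}\|_F\le\alpha$. Flatness gives $\frac1M\sum_j|\|v_j\|^2-1|\le2\alpha^2$. By Markov's inequality, the fraction of blocks that are not good is at most $\alpha^2+2\alpha+\alpha^2\le3\alpha$.

For good $j$, (9) gives $e_j\le4\alpha$ and $|\|\hat v_j\|-1|\le5\alpha$. Thus $|\lambda-1|\le5\alpha$, and $\Omega$ contains every good block. On $\Omega$ we have $\|\hat v_j\|\ge0.4$, so $e_j\le8\|E_{jj}\|_F$. This proves the three displayed claims.

Suppose a measured pair has both blocks good and $\|E_{jk}\|_F\le\alpha$. Then $s_js_k\hat v_j^TY_{jk}\hat v_k\ge1-O(\alpha)>0$, so $\tau_{jk}=s_js_k$. At most $\alpha^2M$ measured pairs have $\|E_{jk}\|_F>\alpha$. Therefore
$$\frac1M\sum_{j,k}P_{jk}\mathbf 1[\tau_{jk}\ne s_js_k]\le6\alpha+2\alpha^2\le7\alpha. \tag{10}$$
Testing $P^\tau$ on $s/\sqrt M$ now gives $u^TP^\tau u\ge1-15\alpha$.

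By the spectral gap, a unit vector $g$ with $g^TPg\ge1-\beta$ lies within $2\sqrt\beta$ of $\pm\mathbf 1/\sqrt M$. We use this twice.

First, the entrywise absolute value of $u$ satisfies $|u|^TP|u|\ge u^TP^\tau u$. Hence $\|u-\hat s/\sqrt M\|=O(\sqrt\alpha)$. Since $\|P^\tau\|\le1$, it follows that $\hat s^TP^\tau\hat s/M\ge1-O(\sqrt\alpha)$.

Second, by (10), the vector $g=(\hat s_js_j)_j/\sqrt M$ has $g^TPg\ge1-O(\sqrt\alpha)$. After a global sign change, $\hat s_j=s_j$ for all but $O(\sqrt\alpha)M$ blocks.

Apply (8) with $r_j=\mathbf 1[j\in\Omega]\hat s_j\hat v_j-v_j$; its left side is then $\|\tilde z-z\|^2$. Good blocks with $\hat s_j=s_j$ contribute at most $16\alpha^2$. The others form a set $T$ of size $O(\sqrt\alpha)M$. By (3) they contribute at most $8\lambda^2|T|/M+2(|T|/M+\alpha^2)$. So $\|\tilde z-z\|^2=O(\sqrt\alpha)$, and we fix $\alpha$ accordingly. □

**Lemma 5 (Refinement).** *For all $z$ and all noise, the refined estimate satisfies*
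$$\operatorname{dist}(\tilde z,z)\le O\Big(\frac{\mu}{\|z\|+\sqrt\mu}\Big)+2^{-R}\|z\|.$$

*Proof.* Suppose first that $z\neq0$ and $\mu\le\alpha^2\|z\|^2$. The algorithm commutes with scaling, so assume $\|z\|=1$. By Lemma 4 we may assume that $h=\tilde z-z$ has norm at most $1/50$ before a step.

Put $h_j=B_jh$ and $\ell_j=\operatorname{sign}\langle v_j+h_j,\hat v_j\rangle$. Let $J=\{j\in\Omega:\ell_j\ne s_j\}$. For $j\in J$ we have $\langle v_j+h_j,s_j\hat v_j\rangle\le0$, and so
$$0.4\le\|\hat v_j\|\le\|v_j+h_j-s_j\hat v_j\|\le e_j+\|h_j\|.$$
Squaring and summing gives $0.16|J|/M\le2(64\mu^2+\|h\|^2)$. Hence $|J|/M\le0.006$, and $\|F_J\|\le0.1$ by (3).

The vector $\ell_j\hat v_j$ is at least as close to $v_j+h_j$ as $s_j\hat v_j$ is. Thus $\|\ell_j\hat v_j-v_j\|\le e_j+2\|h_j\|\mathbf 1[j\in J]$ on $\Omega$. The error after the step is
$$h^+=F_{\Omega^c}^TF_{\Omega^c}h+\frac1M\sum_{j\in\Omega}B_j^T(\ell_j\hat v_j-v_j).$$
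By (3) and (8),
$$\|h^+\|\le4\alpha\|h\|+2\|F_Jh\|+8\mu\le\tfrac12\|h\|+8\mu.$$
The error stays at most $1/50$ and ends at most $2^{-R}+16\mu$. The final norm test leaves $\tilde z$ unchanged.

In the remaining case $\|z\|^2\le\mu/\alpha^2$. Each usable block has $\|\hat v_j\|^2\le\|v_j\|^2+\|E_{jj}\|_F$, so the median satisfies $\lambda^2\le2(\|z\|^2+\mu)$. The norm test bounds the error by $2\lambda+\|z\|=O(\sqrt\mu)$, which is the claim in this case. □

We turn to the construction of $F$, starting in very low dimension.

**Lemma 6 (Small Dimensions).** *Fix $c'\ge1$. Given $1\le D'\le(\log n)^{c'}$ and $(\log n)^{-1/4}\le\gamma\le1/2$, one can compute in time $n^{O(1)}$ a power of two $D\in[D',O(D')]$ and a $\gamma$-flat isometry on $\mathbb R^D$ with $D$ blocks of size $q=\gamma^{-O(1)}$. The constants depend only on $c'$.*

*Proof.* Put $p=\lceil4c'\rceil$ and $\beta=\gamma/(4p)$. Let $D_0$ be the least power of two with $D_0^p\ge D'$, so that $D_0\le2(\log n)^{1/4}$.

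Let $G$ have $D_0$ blocks of size $q_0\times D_0$, with independent uniform entries $\pm(D_0q_0)^{-1/2}$. Bernstein's inequality, a $1/4$-net and a union bound over $T$ show that
$$\big\|G_T^TG_T-(|T|/D_0)I\big\|\le\beta\quad\text{for all }T\subseteq[D_0],$$
except with probability $2\cdot18^{D_0}\exp(-\Omega(\beta^2D_0q_0))$. Such a matrix therefore exists with $q_0=O(\beta^{-2})$. Exhaustive search finds one in time $2^{O(D_0^2q_0)}=n^{O(1)}$.

The isometry $G(G^TG)^{-1/2}$ is $4\beta$-flat, because $(x+\beta)/(1-\beta)\le x+4\beta$ on $[0,1]$. Tensoring with an identity preserves (3). Applying this isometry in turn to the $p$ factors of $(\mathbb R^{D_0})^{\otimes p}$ proves the lemma with $D=D_0^p$ and $q=q_0^p$. □

The next lemma enlarges the dimension by the factor $2q$, whatever the seed size $D$.

**Lemma 7 (From Spread to Flat).** *Suppose we are given*

- *a $(KD,\gamma)$-spread isometry $V:\mathbb R^d\to\mathbb R^{XD}$,*
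- *a $(K,\gamma)$-extractor $[X]\times[D]\to[M]$ with $M\le X$, and*
- *a $\gamma$-flat isometry $G$ on $\mathbb R^D$ with $D$ blocks of size $q$.*

*Then one can compute a $7\gamma$-flat isometry on $\mathbb R^d$ with $M$ blocks of size $2qXD/M$.*

*Proof.* For unit $z$, cut $Vz$ into segments $u_x\in\mathbb R^D$, $x\in[X]$. Form the pieces $G_yu_x\in\mathbb R^q$, and put piece $(x,y)$ into bin $\mathrm{Ext}(x,y)$. The masses $\pi(x,y)=\|G_yu_x\|^2$ form a distribution with marginal $\pi(x)=\|u_x\|^2$.

At most $K$ segments have $\pi(x)>1/K$. Since $V$ is spread, they carry mass at most $\gamma$. Moving their excess to other segments shows that the marginal is $\gamma$-close to a distribution with all probabilities at most $1/K$. Since $G$ is flat, $\pi(x,y)$ is $\gamma$-close to $\pi(x)/D$. So the bin masses are $3\gamma$-close to uniform.

It remains to equalize the bin sizes. Apply the extractor property to the uniform distribution on $[X]$. It shows that at most $\gamma M$ bins hold more than $2XD/M$ pieces. For every unit $z$, these bins carry mass at most $4\gamma$. Move their surplus pieces to bins with room, by a rule independent of $z$, and pad with zeros. This changes the bin masses by at most $4\gamma$ in total variation. □

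To find a spread isometry inside $\Psi$, we first show that its columns cannot concentrate near a small subspace. In the next two lemmas $\delta_{2t}\le1/2$ and $t\ge64$, and $\psi_i$ are the columns of $\Psi$. Note that (2) forces $d\ge2t$.

**Lemma 8 (Spectrum).** *If $n/t$ exceeds an absolute constant, then the $r_0=\lfloor t\log(n/t)/32\rfloor$ largest eigenvalues of $\Psi\Psi^T/n$ sum to at most $1/4$. In particular $r_0<d$.*

*Proof.* Let $\Pi$ be an orthogonal projection of rank $r$ with $\frac1n\sum_i\|\Pi\psi_i\|^2>1/4$. We show that $r>r_0$. Since $\|\psi_i\|^2\le2$, at least $n/16$ columns have $\|\Pi\psi_i\|^2\ge1/8$.

Let $g$ be standard Gaussian on the range of $\Pi$, and put $\theta^2=\log(n/t)$. Let $Z$ count the columns with $\langle g,\psi_i\rangle^2\ge\theta^2/8$. For large $\theta$, a standard normal exceeds $\theta$ in absolute value with probability at least $e^{-2\theta^2/3}$. Hence $\mathbb EZ\ge\frac n{16}(t/n)^{2/3}$.

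If $Z\ge2t$, the upper bound in (2) gives $\|g\|^2\ge t\theta^2/8$. For large $n/t$ it follows that
$$\frac tn\le\frac{\mathbb EZ-2t}{n}\le\Pr\big[\|g\|^2\ge t\theta^2/8\big]\le2^{r/2}e^{-t\theta^2/32},$$
where the last step uses $\mathbb Ee^{\|g\|^2/4}=2^{r/2}$. Thus $\frac r2\log2\ge(t/32-1)\theta^2\ge t\theta^2/64$, which gives $r>r_0$. □

The selection below uses a resolvent potential in the manner of Batson, Spielman, and Srivastava (2012).

**Lemma 9 (Column Selection).** *Fix $\gamma\in(0,1)$. If $n/d$ exceeds a constant depending on $\gamma$, one can compute from $\Psi$ in deterministic polynomial time a $(2t,\gamma)$-spread isometry $\mathbb R^d\to\mathbb R^N$ with $N=O(Ld/\gamma)$.*

*Proof.* Let $\omega_1\ge\dots\ge\omega_d$ be the eigenvalues of $\Psi\Psi^T/n$. They sum to at least $1/2$. By Lemma 8, those with index above $r_0$ and value at least $1/(8d)$ sum to at least $1/8$. Since $\sum_{r_0<r\le d}1/r\le\log(d/r_0)=O(L)$, some index $r$ satisfies
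$$\omega_r\ge1/(8d),\qquad r\omega_r=\Omega(1/L).$$
Let $\phi_i\in\mathbb R^r$ be the projection of $\psi_i$ on the top $r$ eigenvectors, and put $\Lambda=2/\gamma$. Then $\|\phi_i\|^2\le2$ and $\sum_i\phi_i\phi_i^T\succeq n\omega_rI$. Also $n\omega_r\ge2\Lambda$ when $n/d$ is large.

We select distinct columns one at a time. Let $H$ be the sum of $\phi_i\phi_i^T$ over the selected columns. Let $Q$ project on the eigenvectors of $H$ with eigenvalue below $\Lambda$. While $\operatorname{rank}Q\ge r/2$,
$$\sum_{i\text{ unselected}}\|Q\phi_i\|^2\ge(n\omega_r-\Lambda)\operatorname{rank}Q\ge nr\omega_r/4.$$
So we can select a new column $\phi$ with $\|Q\phi\|^2\ge r\omega_r/4$. By the Sherman–Morrison formula, the potential $\Lambda\operatorname{tr}(H+\Lambda I)^{-1}$ falls by
$$\frac{\Lambda\,\phi^T(H+\Lambda I)^{-2}\phi}{1+\phi^T(H+\Lambda I)^{-1}\phi}\ge\frac{\|Q\phi\|^2}{8\Lambda}\ge\frac{r\omega_r}{32\Lambda}.$$
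It starts at $r$ and stays positive. The process therefore stops after $N_0\le32\Lambda/\omega_r$ steps, and then $H$ has $r'>r/2$ eigenvalues of size at least $\Lambda$.

Let $A\in\mathbb R^{r\times N_0}$ hold the selected $\phi_i$, so that $AA^T=H$. Let $V_0\in\mathbb R^{N_0\times r'}$ hold its top right singular vectors. Then $V_0V_0^T\preceq A^TA/\Lambda$. By (2), every principal submatrix of $A^TA$ of order at most $2t$ has norm at most $2$. So $V_0$ is $(2t,\gamma)$-spread.

The direct sum of $\lceil d/r'\rceil$ copies of $V_0$ is also $(2t,\gamma)$-spread. It has at most $2dN_0/r'=O(Ld/\gamma)$ rows. □

*Proof of Theorem 1.* Put $\gamma=\alpha^2/8$. If $t<64$, then $d\le(\log n)^{O(1)}$, and Lemma 6 gives $F$ directly with $M=O(d)$.

Otherwise take $V$ from Lemma 9, and add zero rows so that $N$ is a power of two. Let $k$ be the power of two in $(t,2t]$. Then $N/k\le(\log n)^{O(1)}$. By Lemma 6, choose $D=(\log n)^{O(1)}$ at least as large as the seed size in (T2a) for the ratio $N/k$. If $D>k$, then again $d\le(\log n)^{O(1)}$ and Lemma 6 suffices.

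If $D\le k$, apply Lemma 7 with $X=M=N/D$ and $K=k/D$. This gives a $7\gamma$-flat isometry with $N/D$ blocks of size $2qD$, where $q=O(1)$. Apply Lemma 6 to each block. The result is an $\alpha^2$-flat isometry with $O(Ld)$ blocks of constant size. This proves the sample bound, and (5) gives the decoding time.

It remains to prove (6). By Lemma 5, $\tilde z=\pm\Psi x_0+e$ with
$$\|e\|\le O\big(\nu/(\|z\|+\sqrt\nu)\big)+2^{-R}\|z\|.$$
Put $\sigma=\sigma_t(x_0)/\sqrt t$. Sort the entries of $x_0$ by magnitude, remove the largest $2t$, and split the rest into consecutive groups of $t$. The norms of these groups sum to at most $\sigma$. So (2) gives
$$0.95\|x_0\|-2\sigma\le\|z\|\le1.05(\|x_0\|+\sigma).$$
If $\sigma\le\|x_0\|/5$, then $\|z\|\ge\|x_0\|/2$. Otherwise
$$\frac{\nu}{\|z\|+\sqrt\nu}\le\sqrt\nu\le\frac{\nu}{\|x_0\|+\sqrt\nu}+\|x_0\|\le\frac{\nu}{\|x_0\|+\sqrt\nu}+5\sigma.$$
In both cases (T4) yields (6). □

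*Proof of Theorem 2.* Put $p=\lceil6\log_2\log_2d\rceil$ and $\gamma=\alpha^2/(14p)$. Let $\ell$ be the power of two in $[2/\gamma,4/\gamma)$. Use Lemma 6 with $n=d$ to choose $D=(\log d)^{O(1)}$, large enough for (T2b) whenever $X\le d^2$. Its block size is $q=\gamma^{-O(1)}$.

Start with the identity, viewed as one block of size $d$. Suppose the current block size $b$ exceeds $(\log d)^{c_1}$, where $c_1$ is a large constant. Pad each block to a power of four $s\in[b,4b)$, and stack $\ell$ bases from (T3), scaled by $\ell^{-1/2}$. The rows have squared norm $1/\ell$ and pairwise inner products at most $1/(\ell\sqrt s)$ in absolute value. By Gershgorin's theorem, this isometry is $(\sqrt s,\gamma)$-spread.

Apply Lemma 7 and (T2b) with $X=\ell s/D$ and $K=\sqrt s/D$. The new block size is at most
$$2q\ell s/\sqrt K\le8q\ell\sqrt D\,b^{3/4}\le b^{7/8}.$$
The round adds $7\gamma$ to the flatness parameter and multiplies the total dimension by at most $8q\ell=p^{O(1)}$.

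After at most $p$ rounds, the block size is at most $(\log d)^{c_1}$. Finish with Lemma 6 at flatness $\alpha^2/2$. We obtain an $\alpha^2$-flat isometry with constant block size and
$$M\le d\,p^{O(p)}=d(\log d)^{O(\log\log\log d)}.$$
Lemma 5 with $\Psi=I$ gives (7). For general $\Psi$, the last part of the previous proof gives (6). □

The same construction works with any fixed flatness $\beta$, and flatness implies $(1-\beta)\|z\|\le M^{-1/2}\sum_j\|F_jz\|\le\|z\|$. Embedding the constant-size blocks into $\ell_1$ gives an explicit embedding of $\ell_2^d$ into $\ell_1$ with any fixed distortion above one. Its dimension is $d(\log d)^{O(\log\log\log d)}$, below the bounds of Indyk and of Fawzi, Hayden, and Sen.

*Proof of Proposition 3.* Since $\sum_{k\ne l}a_{ik}^2a_{il}^2\le n^2$, some pair $k\ne l$ has $\sum_ia_{ik}^2a_{il}^2\le2m$. Put $\beta=\nu/(3\rho)\le\rho/3$. Let $x_\pm$ have entries $\sqrt{\rho^2-\beta^2}$ and $\pm\beta$ in positions $k$ and $l$, and zeros elsewhere.

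The midpoint of their intensity vectors is within $2\rho\beta\sqrt{2m}\le\eta$ of both. Since $\operatorname{dist}(x_+,x_-)=2\beta$, the decoder's output on this midpoint is at distance at least $\beta$ from one of them. □

## Conclusions

A restricted isometry of optimal size already contains what is needed for fast and stable compressive phase retrieval from $O(t\log(n/t))$ intensities. No further randomness is required in the design or in the decoder.

Theorem 1 takes $\Psi$ as given and does not construct a restricted isometry of optimal size. Theorem 2 needs no such input, but its overhead is slightly more than polylogarithmic, and we leave open whether it can be made constant. The constants in both theorems are large, and we report no experiments.
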